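\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Linfty}{\mathcal{L}_{\infty}}
\newcommand{\Lone}{\mathcal{L}_{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}

\title{Beyond Minimum Phase: The Exact Range of Funnel Disturbance Observers for SISO Linear Systems of Known Relative Degree and Gain Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
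Funnel disturbance observers (DOBs) assume a minimum-phase plant. We determine how far this assumption can be relaxed for strictly proper single-input single-output linear plants with known relative degree, positive high-frequency gain, and exactly measured output. One output-feedback DOB is constructed for all such plants without zeros in the open right half-plane. The order, the gain, the locations and multiplicities of the imaginary-axis zeros, and the bound on the matched disturbance are unknown. Starting inside a prescribed non-closing funnel about the nominal output, the DOB keeps the output uniformly inside it, with bounded input and states, whenever any input signal can do so. For fixed data bounds and margins, the closed-loop bounds are uniform on a neighborhood of the plant, which may contain nonminimum-phase plants. With a zero in the open right half-plane, no causal controller succeeds for all bounded disturbances and small initial states. The DOB uses a switching search and is an existence construction; its transient input may be very large.
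\end{abstract}

\section{Introduction}
A disturbance observer (DOB) makes an uncertain, disturbed plant reproduce a nominal closed-loop response. Funnel control adds a prescribed error bound at all times \cite{irs2002,survey}. Kim and Berger \cite{kim2026} combine the two for single-input single-output (SISO) linear plants of known relative degree and positive high-frequency gain. Their design, like the output-feedback designs in \cite{miller1991,lanza2022,schaa2026}, requires minimum phase. The robust stability condition for linear DOBs \cite{shim2009} is sufficient with zeros in the open left half-plane, fails with a zero in the open right half-plane, and leaves the imaginary axis undecided. The nonminimum-phase funnel controller of \cite{berger2020} builds a new output from a model of the unstable zero dynamics.

The imaginary axis is not an artificial case. Rate measurements produce zeros at the origin, and lossless flexible structures have undamped antiresonances. The difficulty is also felt inside the minimum-phase class: Section~\ref{sec:examples} gives a family on which the input of the DOB in \cite{kim2026} grows like the reciprocal of the distance from a zero to the axis. For a \emph{known} plant, stabilization under output constraints is possible with imaginary-axis zeros \cite{saberi2002}, just as stabilization by bounded controls is possible with imaginary-axis poles \cite{sussmann1994}. We are not aware of a corresponding result for unknown plants under disturbances of unknown size.

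This paper gives one. Under the assumptions of \cite{kim2026} on relative degree and gain sign, we construct a single DOB for all plants without open right-half-plane zeros. From any initial state inside the funnel, it meets the funnel specification with bounded signals whenever some input does, even an input chosen with knowledge of the plant and of all future signals (Theorem~\ref{thm:main}). For fixed data bounds and margins, the result survives small plant perturbations, including those that push zeros across the axis. An open right-half-plane zero defeats every causal controller once the disturbance bound is unrestricted (Proposition~\ref{prop:rhp}). Together, these results identify exactly the plants in this setting for which nominal-output recovery is possible (Corollary~\ref{cor:class}).

The idea is to use the interior of the funnel as a bounded actuator for the zero dynamics, and the control input as a noisy sensor of them. The obstacle is a race. After time $T$, the zero dynamics may be so excited that the bounded actuator can damp them only at a rate of order $1/T$. Our damping law then needs their frequencies to an accuracy much better than $1/T$, which trying candidates one by one cannot supply. Lemma~\ref{lem:frequency} shows that a resonant probe with one phase reversal gives accuracy $o(1/T)$ in time $O(T)$, however large the state is and even if the reference opposes the probe.

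Several components are borrowed. The inner loop is a variant of the input-filter funnel controller of Schaa and Berger \cite{schaa2026}; the absence of a gain interval is due to that design. The damping law is a low-and-high-gain feedback \cite{saberi1996} based on the parametric Lyapunov equation \cite{zhou2008}. Searching a countable list of candidates goes back to \cite{martensson1985,fu1986}, and ranking models by the smallest disturbance that explains the data follows \cite{buchstaller2016}.

\emph{Notation:} We write $D=\dd/\dd t$ and $\ii=\sqrt{-1}$; $\sat$ clips its argument to $[-1,1]$. Polynomial differential identities hold in the sense of distributions, and closed-loop solutions are Carath\'eodory solutions. A proper rational function applied to a signal denotes its zero-state response. For stable proper $H$, $\norm{H}_{\Lone}$ is the induced $\Linfty$ gain. The space $W^{n,\infty}$ carries the norm $\max_{j\leq n}\norm{f^{(j)}}_\infty$, and $\norm{f}_{[0,t]}$ is the supremum norm on $[0,t]$. The letter $c$ denotes positive constants that may change from line to line.

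\section{Problem Formulation and Attainability}
Consider the plant $P=B/A$ with matched disturbance $d$, in the realization
\begin{equation}
 A(D)\xi=u+d,\qquad y=B(D)\xi.
 \label{eq:plant}
\end{equation}
Let $n:=\deg A$ and $\ell:=\deg B$. The state is $x:=(\xi,\ldots,\xi^{(n-1)})$. Its part $\eta:=(\xi,\ldots,\xi^{(\ell-1)})$ is the state of the zero dynamics, which the second equation in \eqref{eq:plant} describes as a linear system with input $y$.

\begin{assumption}\label{ass:plant}
The real polynomials $A$ and $B$ are coprime, $A$ is monic, and the leading coefficient $\gamma$ of $B$ is positive. The relative degree $r=n-\ell\geq1$ is known.
\end{assumption}

\begin{assumption}\label{ass:nominal}
The nominal model $P_n$ has relative degree $r$ and is internally stabilized by a proper controller $C$.
\end{assumption}

For a reference $w$, the nominal output and input are
\[
 y_0:=T_nw,\quad T_n:=\frac{P_nC}{1+P_nC},\qquad
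 u_0:=\frac{C}{1+P_nC}\,w.
\]
Thus $u_0$, $y_0$, and $\dot y_0$ are bounded by $c\norm{w}_\infty$. We run the nominal loop as a model and apply $u=u_0+v$, where $-v$ plays the role of the disturbance estimate. In \cite{kim2026}, $C$ acts on the measured output and the funnel constrains a residual, of which $y-y_0$ is a stable filtered version. Here the funnel constrains $y-y_0$ itself.

Fix a funnel function $\varphi\in C^1([0,\infty),[0,\infty))$ such that $\varphi$ and $\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. Let $\psi_-$ and $\psi_+$ be the infimum and supremum of $1/\varphi$ on $[1,\infty)$; both are positive and finite. Set
\[
 e:=\varphi\,(y-y_0).
\]
The data $(x(0),w,d)$ are \emph{admissible} if $w,d\in\Linfty$ and $\abs{e(0)}<1$. The last condition is void when $\varphi(0)=0$. For $R\geq1$ and $\kappa\in(0,1)$, the data are \emph{$(R,\kappa)$-bounded} if $\norm{x(0)},\norm{w}_\infty,\norm{d}_\infty\leq R$ and $\abs{e(0)}\leq\kappa$. A trajectory achieves \emph{recovery} if it is defined on $[0,\infty)$ and
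\begin{equation}
 x,u\in\Linfty,\qquad \norm{e}_\infty<1.
 \label{eq:recovery}
\end{equation}

We call $y_0$ \emph{$(R,\kappa)$-attainable} for $(A,B)$ if there is $\xi^\circ\in W^{n,\infty}$ of norm at most $R$ such that
\begin{equation}
 e^\circ:=\varphi\,\bigl(B(D)\xi^\circ-y_0\bigr)
 \quad\text{obeys}\quad \abs{e^\circ}\leq\kappa\ \text{on }[R,\infty).
 \label{eq:attainable}
\end{equation}
It is \emph{attainable} if this holds for some $R\geq1$ and $\kappa<1$. Any trajectory satisfying \eqref{eq:recovery} provides such a $\xi^\circ$. Attainability is therefore necessary for recovery, however the input is produced. It always holds when $w=0$.

A \emph{causal controller} is a nonanticipative map from $(w,y)$ to $u$ for which closed-loop solutions are unique on every interval $[0,T]$.

\section{Zero-Dynamics Structure}

\begin{proposition}[Right-half-plane obstruction]\label{prop:rhp}
Let Assumptions~\ref{ass:plant} and \ref{ass:nominal} hold, and let $B$ have a root with positive real part. Fix $w\in\Linfty$ and $\varepsilon>0$. Every causal controller, even one designed for this plant, fails to achieve recovery for some admissible data with $\norm{x(0)}\leq\varepsilon$ and compactly supported $d$.
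\end{proposition}

\begin{proof}
Let $\zeta$ be that root, $j$ its multiplicity, and $B_1:=B/(s-\zeta)$. The signal $\chi:=B_1(D)\xi$ satisfies $\dot\chi=\zeta\chi+y$. Under \eqref{eq:recovery} it is bounded, so $\chi(T)=-\int_T^\infty e^{\zeta(T-t)}y(t)\,\dd t$ and
\begin{equation}
 \abs{\chi(T)}\leq(\norm{y_0}_\infty+\psi_+)/\re\zeta,\qquad T\geq1.
 \label{eq:cone}
\end{equation}
If recovery fails for $x(0)=0$ and $d=0$, there is nothing to prove. Otherwise let $\xi_0$ be that solution and put $\xi_1(t):=\varepsilon'\re(t^{j-1}e^{\zeta t})$ with small $\varepsilon'>0$. Then $B(D)\xi_1=0$, and $B_1(D)\xi_1$ is a nonzero multiple of $e^{\zeta t}$. Take the initial state of $\xi_1$, and let $d=A(D)\xi_1$ on $[0,T]$ and $d=0$ afterwards. On $[0,T]$, the function $\xi_0+\xi_1$ has the same input and output as $\xi_0$, so it is the closed-loop solution. It violates \eqref{eq:cone} when $T$ is large.
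\end{proof}

If $B$ has no root with positive real part, it factors uniquely as
\begin{equation}
 B=B_0B_-,\qquad B_0=s^{n_0}\prod_{j=1}^J(s^2+\omega_j^2)^{n_j},
 \label{eq:factor}
\end{equation}
where $B_-$ is Hurwitz, $0<\omega_1<\dots<\omega_J$, $n_0\geq0$, and $n_1,\ldots,n_J\geq1$. Let $N:=\deg B_0$, and let $\zeta$ range over the distinct roots of $B_0$, with multiplicities $n_\zeta$. Given real signals with $B_0(D)\chi=g$ and a rate $\lambda>0$, define the vector $X$ and the scalar $z$ by
\begin{equation}
 \begin{aligned}
 X_{\zeta,j}&:=\lambda^j\frac{B_0}{(s-\zeta)^j}(D)\chi,\qquad 1\leq j\leq n_\zeta,\\
 z&:=\sum_{\zeta,j}\binom{n_\zeta}{j}X_{\zeta,j}.
 \end{aligned}
 \label{eq:modal}
\end{equation}
Conjugate symmetry makes $z$ real. The next lemma shows that $g$ should oppose the sign of $z$, and that $z$ can be approximated if the frequency errors are small compared with $\lambda$.

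\begin{lemma}[Damping variable]\label{lem:damping}
Let $N\geq1$. There is a constant $c$, depending only on $B_0$, such that the following hold for all sufficiently small $\lambda$.
\begin{enumerate}
\item[(a)] $\frac{\dd}{\dd t}\norm{X}\leq\lambda(\norm{X}+N\abs{g})$ and $\abs{\dot z}\leq c(\norm{X}+\abs{g})$.
\item[(b)] There is a Hermitian form $V$ in $X$, depending on $\lambda$, with $c^{-1}\norm{X}^2\leq V\leq c\norm{X}^2$ and
\[
 \dot V\leq\lambda\bigl[-V+z^2+2gz+c\lambda\norm{X}(\norm{X}+\abs{g})\bigr].
\]
\item[(c)] If $\hat B_0$ results from $B_0$ by replacing each $\omega_j$ with $\hat\omega_j$, where $\abs{\hat\omega_j-\omega_j}\leq\varepsilon\lambda$ and $\varepsilon\leq1$, then
\[
 \bigl|\bigl(\hat B_0(D+\lambda)-\hat B_0(D)\bigr)\chi-z\bigr|
 \leq c(\lambda+\varepsilon)\norm{X}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $X_{\zeta,0}:=g$ we have $\dot X_{\zeta,j}=\zeta X_{\zeta,j}+\lambda X_{\zeta,j-1}$. Since every $\zeta$ is imaginary, (a) follows.

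Write these equations as $\dot X=\lambda(GX+bg)$. The matrix $G$ is block diagonal with blocks $(\zeta/\lambda)I+S_\zeta$, where $S_\zeta$ is the lower shift, and each block $b_\zeta$ of $b$ is the first unit vector. The matrix
\[
 W:=\int_0^\infty e^{-\tau}e^{-G\tau}bb^*e^{-G^*\tau}\,\dd\tau
\]
solves $GW+WG^*+W=bb^*$. Its off-diagonal blocks contain the oscillating factor $e^{-(\zeta-\zeta')\tau/\lambda}$ and are $O(\lambda)$. Its diagonal blocks $W_\zeta$ do not depend on $\lambda$ and are positive definite, because $(S_\zeta,b_\zeta)$ is controllable. Moreover,
\[
 S_\zeta-b_\zeta b_\zeta^\top W_\zeta^{-1}=-W_\zeta(S_\zeta^\top+I)W_\zeta^{-1}
\]
has characteristic polynomial $(s+1)^{n_\zeta}$. The left side is a companion matrix, so the $j$th entry of $b_\zeta^\top W_\zeta^{-1}$ is $\binom{n_\zeta}{j}$. Hence $z_\lambda:=b^*W^{-1}X=z+O(\lambda\norm{X})$. For $V:=X^*W^{-1}X$, the Lyapunov equation gives
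\[
 \dot V=\lambda\bigl[-V+\abs{z_\lambda}^2+2g\re z_\lambda\bigr],
\]
which proves (b).

For (c), expand
\[
 Q(s):=\frac{\hat B_0(s+\lambda)-\hat B_0(s)}{B_0(s)}
 =\sum_{\zeta,j}\frac{\alpha_{\zeta,j}\lambda^j}{(s-\zeta)^j}.
\]
The first term in (c) then equals $\sum\alpha_{\zeta,j}X_{\zeta,j}$. Uniformly on $\abs{s}=1$,
\[
 Q(\zeta+\lambda s)=(1+1/s)^{n_\zeta}-1+O(\lambda+\varepsilon).
\]
Cauchy's formula yields $\alpha_{\zeta,j}=\binom{n_\zeta}{j}+O(\lambda+\varepsilon)$.
\end{proof}

\section{Supervised Funnel DOB}
The DOB has an inner loop, which holds $e$ near a commanded position in $[-1,1]$, and a supervisor, which selects that position.

\emph{Inner loop.} The supervisor supplies a command $a(t)\in[-1,1]$ and a piecewise constant $\varrho(t)\in(0,1]$. They determine the position $q$ and width $\delta$ of an inner funnel through
\begin{equation}
 \varrho\dot q=a-q,\quad \varrho\dot\delta=\varrho-\delta,\qquad q(0)=0,\quad\delta(0)=1.
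 \label{eq:lag}
\end{equation}
With $\sigma(p):=p/(1-p^2)$ and $f_r:=v$, set
\begin{equation}
 \begin{aligned}
 p_0&:=\bigl(e-(1-\delta)q\bigr)/\delta,\\
 \dot f_i&=-f_i+f_{i+1},\quad p_i:=f_i+\sigma(p_{i-1}),\quad 1\leq i<r,\\
 v&:=-\sigma(p_{r-1})
 \end{aligned}
 \label{eq:inner}
\end{equation}
on the domain where all $\abs{p_i}<1$. The filter states are initialized so that $p_i(0)=0$ for $1\leq i<r$. Since $\abs{q}\leq1$, $0<\delta\leq1$, and $e=(1-\delta)q+\delta p_0$,
\begin{equation}
 \abs{e}\leq1-\delta(1-\abs{p_0}),\qquad \abs{e-q}\leq2\delta.
 \label{eq:tube}
\end{equation}
The supervisor observes $y$ and the monitor
\begin{equation}
 \dot m=-m+f_1,\qquad m(0)=0,
 \label{eq:monitor}
\end{equation}
which satisfies $(D+1)^rm=v$.

\emph{Models.} A model is a pair $(\hat A,\hat B)$ that satisfies Assumption~\ref{ass:plant} and has a factorization \eqref{eq:factor}. Its type is $(J,n_0,\ldots,n_J,\deg\hat B_-)$. Its parameter vector $\hat\theta$ lists the frequencies $\hat\omega_j$ and the free coefficients of $\hat B_-$ and $\hat A$. For each type, these vectors form an open subset of a Euclidean space. For a model of order $\hat n$, let $\hat E,\hat F$ be the unique polynomials with
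\begin{equation}
 \hat E\hat A+\hat F\hat B=\Lambda:=(s+1)^{2\hat n},\qquad\deg\hat E<\deg\hat B.
 \label{eq:bezout}
\end{equation}
They depend smoothly on the coefficients of the coprime pair, and $\deg\hat F=2\hat n-\deg\hat B$.

The \emph{misfit} of a model on a compact time interval $I$ is the infimum of $\sup_I\abs{m-\hat m}$ over all solutions $\hat m$ of
\begin{equation}
 (D+1)^r\hat B(D)\hat m=\hat A(D)y\quad\text{on }I.
 \label{eq:misfit}
\end{equation}
These solutions are the outputs, from arbitrary initial states, of the observer canonical realization of the proper fraction $\hat A/((s+1)^r\hat B)$. No derivative of $y$ is needed. As an infimum of continuous functions, the misfit is upper semicontinuous in $\hat\theta$.

\emph{Schedule.} Consider all closed balls with rational center and rational radius in $(0,1]$ that lie in the parameter set of some type. Arrange them in a sequence $K_1,K_2,\ldots$ in which each ball occurs infinitely often. Let $\varrho_k$ be the radius of $K_k$ and $\hat n_k$ the order of its models. Choose $M_0\geq1$. For $k\geq1$, let $T_k$ be the smallest of the numbers $1/\varrho_k,2/\varrho_k,4/\varrho_k,\ldots$ that is at least $(k+1)M_{k-1}$, and set
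\begin{equation}
 \lambda_k:=\varrho_k/T_k,\qquad M_k:=\lambda_k^{-\hat n_k}\geq2M_{k-1}.
 \label{eq:schedule}
\end{equation}
Let $t_0:=0$ and $t_{k+1}:=\inf\{t:\abs{m(t)}\geq M_k\}$, with $\inf\emptyset=\infty$. Trial $k$ occupies $[t_k,t_{k+1})$, whatever stage it has reached at $t_{k+1}$. In trial $0$, $a=0$ and $\varrho=1$. In trial $k\geq1$, $\varrho=\varrho_k$, the current model is first set to the center of $K_k$, and two stages follow.

\emph{Probing stage.} This stage is skipped if the type of $K_k$ has $J=0$. Otherwise, one round is run for each $T=1/\varrho_k,2/\varrho_k,4/\varrho_k,\ldots,T_k$. In a round, for $j=1,\ldots,J$ in turn, apply
\begin{equation}
 \begin{aligned}
 a(t)&=\sgn\cos(\hat\omega_jt)&&\text{for $T$ time units, then}\\
 a(t)&=-\sgn\cos(\hat\omega_jt)&&\text{for $T$ time units.}
 \end{aligned}
 \label{eq:probe}
\end{equation}
After the round, replace the current model by the first rational point of $K_k$, in a fixed enumeration, whose misfit on the round exceeds the infimum over $K_k$ by less than $1$. Such a point exists by upper semicontinuity. The stage lasts at most $4JT_k$.

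\emph{Damping stage.} Keep the last model, let
\[
 \hat L(s):=\hat B_-(s)\bigl(\hat B_0(s+\lambda_k)-\hat B_0(s)\bigr),
\]
and apply
\begin{equation}
 a=-\sat(\hat z/\varrho_k),\quad
 \hat z:=\frac{(s+1)^r\hat L\hat E}{\Lambda}\,m+\frac{\hat L\hat F}{\Lambda}\,y.
 \label{eq:damp}
\end{equation}
Both filters are stable and strictly proper. They start from zero at the beginning of the stage.

This defines the \emph{supervised DOB}. It depends on $r$, $\varphi$, the nominal loop, and $M_0$, but on no other information about the plant or the data. The next lemma makes no assumption on the zeros.

\begin{lemma}[Globality and trial-wise bounds]\label{lem:apriori}
Let Assumption~\ref{ass:nominal} hold, and let $\mathcal P$ be a compact set of plants of one order satisfying Assumption~\ref{ass:plant}. For all plants in $\mathcal P$ and all $(R,\kappa)$-bounded data, the closed loop has a unique solution on $[0,\infty)$. There are constants $c$ and $C_0,C_1,\ldots$, common to these plants and data, such that $\abs{y}\leq c$, $\abs{m(t)}\leq ce^{ct}$, and
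\begin{equation}
 \begin{aligned}
 \norm{m}_{[0,t]}&\leq c\bigl(1+\norm{\eta}_{[0,t]}\bigr),\\
 \norm{\eta}_{[0,t]}&\leq c\bigl(1+\norm{m}_{[0,t]}\bigr).
 \end{aligned}
 \label{eq:equiv}
\end{equation}
On $[0,t_{k+1})$, the input and all plant and filter states are bounded by $C_k$, and $\abs{e}\leq1-1/C_k$.
\end{lemma}

\begin{proof}
Each trial contains finitely many scheduled switches. Between them, the closed loop is a Carath\'eodory equation that is locally Lipschitz in the state. Hence there is a unique maximal solution. The initial states lie in a compact subset of the domain, and $m(0)=0$. There is thus a common $\tau_0\in(0,t_1)$ such that the solutions stay in one compact subset of the domain on $[0,\tau_0]$. Afterwards $\varphi$ is bounded below, and $\abs{e}<1$ gives $\abs{y}\leq c$. Since $y$ drives $\eta$ linearly, $\norm{\eta(t)}\leq ce^{ct}$.

We use the following \emph{filter rule}. Suppose $\Delta(D)f=\sum_iN_i(D)g_i$, where $\Delta$ is a fixed Hurwitz polynomial and the $N_i$ have bounded coefficients and degree at most $\deg\Delta$. Then $f-\sum_i(N_i/\Delta)g_i$ lies in the finite-dimensional kernel of $\Delta(D)$. If $f$ and the $g_i$ are uniformly bounded on $[0,\tau_0]$, this difference is therefore at most $ce^{-t/c}$ in modulus.

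Divide $A=A_1B+A_2$ with $\deg A_1=r$ and $\deg A_2<\ell$. Then $A_2(D)\xi$ is a linear function of $\eta$, and
\begin{equation}
 (D+1)^rm=v=A_1(D)y+A_2(D)\xi-u_0-d.
 \label{eq:division}
\end{equation}
The filter rule gives the first bound in \eqref{eq:equiv}, and hence $\abs{m(t)}\leq ce^{ct}$. Let $E,F$ solve \eqref{eq:bezout} for $(A,B)$. Then
\[
 \Lambda(D)\xi=E(D)\bigl((D+1)^rm+u_0+d\bigr)+F(D)y.
\]
Differentiating up to $\ell-1$ times and applying the filter rule gives the second bound.

Next write $A_1=\gamma^{-1}s(s+1)^{r-1}+A_3$ with $\deg A_3<r$. Since $v=(D+1)^{r-1}f_1$, equation \eqref{eq:division} becomes
\[
 (D+1)^{r-1}(f_1-\gamma^{-1}\dot y)=A_3(D)y+A_2(D)\xi-u_0-d.
\]
Before $t_{k+1}$ we have $\abs{m}\leq M_k$. So $\eta$ and $\dot y-\gamma f_1$ are bounded there, by constants that may now depend on $k$. The same is true of $1/\delta$, $\dot\delta$, and $\dot q$. Put $p_r:=0$, so that $f_{i+1}=p_{i+1}-\sigma(p_i)$ for $0\leq i<r$. Then
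\[
 \dot p_0=\beta_0-(\gamma\varphi/\delta)\,\sigma(p_0)
\]
with bounded $\beta_0$. For $t\geq\tau_0$, the coefficient $\gamma\varphi/\delta$ is bounded above and away from zero, so $\abs{p_0}$ decreases whenever $\abs{\sigma(p_0)}$ is large. Thus $\sigma(p_0)$, $f_1$, and $\dot p_0$ are bounded. For $1\leq i<r$,
\[
 \dot p_i=-f_i+p_{i+1}+\sigma'(p_{i-1})\dot p_{i-1}-\sigma(p_i),
\]
and induction bounds $\sigma(p_i)$, $f_{i+1}$, and $\dot p_i$. In particular, $u$ is bounded. The realization \eqref{eq:plant} is observable, so output injection writes it as a stable system driven by $u+d$ and $y$. This bounds $x$, uniformly on $\mathcal P$ by compactness. The filters in \eqref{eq:damp} have bounded inputs, and \eqref{eq:tube} gives the margin for $e$.

The solution therefore continues through every trial. Finally, $\abs{m(t)}\leq ce^{ct}$ and $M_k\to\infty$ imply $t_k\to\infty$.
\end{proof}

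\begin{lemma}[Frequency refinement]\label{lem:frequency}
Fix a model $(A,B)$ with parameter vector $\theta$ and $J\geq1$, and fix $R,R'\geq1$ and $\kappa<1$. There are $\varrho_*>0$ and, for each $\varepsilon>0$, a number $T(\varepsilon)$ with the following property. Let $y_0$ be $(R,\kappa)$-attainable for $(A,B)$. Consider a completed round, with parameter $T\geq T(\varepsilon)$, of a trial whose ball contains $\theta$ and has radius $\varrho\leq\varrho_*$. Suppose that the round lies in $[R,\infty)$, that $\theta$ has misfit at most $R'$ on it, and that the probing frequencies $\tilde\omega_j$ satisfy $\abs{\tilde\omega_j-\omega_j}\leq1/T$ for all $j$. Then the updated model satisfies
\[
 \abs{\hat\omega_j-\omega_j}\leq\varepsilon/T,\qquad j=1,\ldots,J.
\]
\end{lemma}

\begin{proof}
Choose $\varrho_*$ so small that the closed ball of radius $2\varrho_*$ about $\theta$ lies in the parameter set, that on this ball each cofactor $\hat B/(s-\ii\hat\omega_j)^{n_j}$ is bounded away from zero at $s=\ii\omega_j$, and that
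\[
 c_0:=\tfrac2\pi\psi_-(1-\kappa)-2\psi_+\varrho_*(1+\omega_J/\pi)>0.
\]
Suppose the claim fails for some $\varepsilon$. Then there are an index $j$ and a sequence of rounds, possibly from different trajectories, with $T\to\infty$ and $h:=\abs{\hat\omega_j-\omega_j}>\varepsilon/T$. We pass to subsequences as needed and write $\tilde\omega:=\tilde\omega_j$.

\emph{Eliminating the state.} The updated model has misfit below $R'+1$. Hence \eqref{eq:misfit} has solutions $m_1$ for $\theta$ and $m_2$ for $\hat\theta$ with $\abs{m_1-m_2}\leq2R'+2$. With $\Xi:=A\hat B-\hat AB$, the two equations give
\[
 \Xi(D)y=(D+1)^rB(D)\hat B(D)(m_1-m_2).
\]
The signal $\tilde y:=y-B(D)\xi^\circ=(e-e^\circ)/\varphi$ is bounded by $2\psi_+$ and satisfies
\begin{equation}
 \Xi(D)\tilde y=B(D)\bigl[(D+1)^r\hat B(D)(m_1-m_2)-\Xi(D)\xi^\circ\bigr].
 \label{eq:cross}
\end{equation}
Every signal in \eqref{eq:cross} is bounded independently of the plant state.

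\emph{Passing to the limit.} Let $t'$ be the instant of phase reversal in the $j$th probe. For a signal $f$, define
\[
 f^\flat(\tau):=e^{-\ii\tilde\omega t}f(t)\big|_{t=t'+T\tau},\qquad -1<\tau<1.
\]
This substitution turns $D$ into $\ii\tilde\omega+\partial_\tau/T$. As a polynomial in $s$, $B(\ii\tilde\omega+s/T)$ has coefficients $O(T^{-n_j})$. Because $1/T<h/\varepsilon$, both it and $\hat B(\ii\tilde\omega+s/T)$ have coefficients $O(h^{n_j})$. Therefore
\[
 \Pi_T(s):=h^{-n_j}\,\Xi(\ii\tilde\omega+s/T)
\]
has bounded coefficients. At the point $s=\ii T(\omega_j-\tilde\omega)$ of the closed unit disk, its value is $h^{-n_j}A(\ii\omega_j)\hat B(\ii\omega_j)$. This is bounded away from zero, by coprimeness and the choice of $\varrho_*$. So $\Pi_T$ converges to a nonzero polynomial $\Pi$.

Let $Y$ be a weak-$*$ limit of $\tilde y^\flat$ in $\Linfty(-1,1)$. Transform \eqref{eq:cross} and divide by $h^{n_j}$. The bracket remains bounded as a distribution, and the coefficients of the operator in front of it tend to zero. Thus $\Pi(\partial_\tau)Y=0$. It follows that $Y$ agrees almost everywhere with a continuous function.

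\emph{The phase reversal.} For $\tau<0$, equations \eqref{eq:attainable}, \eqref{eq:tube}, and \eqref{eq:probe} give
\[
 \re\tilde y^\flat=\tilde y\cos\tilde\omega t
 \geq\psi_-(1-\kappa)\abs{\cos\tilde\omega t}-\psi_+\bigl(\abs{q-a}+2\delta\bigr).
\]
Average over a fixed subinterval of $(-1,0)$. The mean of $\abs{\cos\tilde\omega t}$ tends to $2/\pi$. By \eqref{eq:lag}, the integral of $\abs{q-a}$ between consecutive jumps of $a$ is at most $2\varrho$, so its mean is at most $2\varrho\tilde\omega/\pi+o(1)$. The mean of $\delta$ is at most $\varrho+o(1)$. Consequently $\re Y\geq c_0$ on $(-1,0)$. In the same way, $\re Y\leq-c_0$ on $(0,1)$. This contradicts the continuity of $Y$.
\end{proof}

\begin{theorem}[Recovery whenever attainable]\label{thm:main}
Let Assumptions~\ref{ass:plant} and \ref{ass:nominal} hold, and suppose that $B$ has no root with positive real part.
\begin{enumerate}
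\item[(i)] For any admissible data, the supervised DOB achieves recovery if and only if $y_0$ is attainable for $(A,B)$. In that case there are finitely many trials, and all filter states are bounded.
\item[(ii)] For each $R\geq1$ and $\kappa\in(0,1)$ there are $k_*$, $C_*$, and a neighborhood $\mathcal N$ of $(A,B)$, among plants of the same degrees, with the following property. Let the actual plant be any member of $\mathcal N$, wherever its zeros lie. Let the data be $(R,\kappa)$-bounded, and let $y_0$ be $(R,\kappa)$-attainable for $(A,B)$. Then $t_{k_*+1}=\infty$, the input and all plant and filter states are bounded by $C_*$, and $\norm{e}_\infty\leq1-1/C_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Attainability is necessary for recovery, so (i) follows from (ii). Let $\theta$ be the parameter vector of $(A,B)$, and let $\mathcal P$ be a compact neighborhood of $(A,B)$ on which Assumption~\ref{ass:plant} holds. By Lemma~\ref{lem:apriori}, it suffices to find one $k$ and one $\mathcal N\subset\mathcal P$ for which $t_{k+1}=\infty$ always holds.

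We choose first a ball $K\ni\theta$ of the list with small radius $\varrho$, then a large index $k$ with $K_k=K$, and last $\mathcal N$. Constants $c$ are independent of $\varrho$ and $k$. The symbol $o(1)$ refers to $k\to\infty$ along these indices with $\varrho$ fixed, uniformly in the data and in the plant from $\mathcal N$. Write $\lambda:=\lambda_k$. By \eqref{eq:schedule},
\begin{equation}
 \lambda T_k=\varrho,\qquad \lambda\leq\lambda M_{k-1}\leq1/k.
 \label{eq:scales}
\end{equation}
We may assume $t_k<\infty$. For large $k$, the bound $\abs{m(t)}\leq ce^{ct}$ gives $t_k\geq R$. All signals below are considered on $[0,t_{k+1})$.

\emph{Step 1: Reduction to $(A,B)$.} If the actual plant is $(A',B')$, then
\begin{equation}
 A(D)\xi=(D+1)^rm+d',\qquad B(D)\xi=y+\nu,
 \label{eq:perturbed}
\end{equation}
with $d':=u_0+d+(A-A')(D)\xi$ and $\nu:=(B-B')(D)\xi$. The two perturbation terms are linear functions of $x$, and $\norm{x}\leq C_k$. Given $k$, we can therefore choose $\mathcal N$ so small that $\abs{d'-u_0-d}\leq1$ and $\abs{\nu}\leq\lambda$, and that the zero-state response of $H:=A/((s+1)^rB)$ to $\nu$ is at most $1$ in modulus on every interval of length at most $2JT_k$.

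On any round of trial $k$, the signal $m+(s+1)^{-r}d'-H\nu$, with $H$ started at the beginning of the round, solves \eqref{eq:misfit} for the model $\theta$. The misfit of $\theta$ is thus at most a constant $R'$ that is independent of $\varrho$ and $k$.

\emph{Step 2: Frequencies.} If $J\geq1$, take $\varrho\leq\varrho_*$ and $1/\varrho\geq T(1/2)$ in Lemma~\ref{lem:frequency}. The first round has $T=1/\varrho$ and probes with the center of $K$, whose frequency errors are at most $1/T$. Each round delivers errors of at most $1/(2T)$, which is the hypothesis for the next round. Applying the lemma to the last round, with $\varepsilon\to0$ as $T_k\to\infty$, shows that the model of the damping stage satisfies
\begin{equation}
 \abs{\hat\omega_j-\omega_j}=o(1)/T_k=o(1)\lambda,\qquad \norm{\hat\theta-\theta}\leq2\varrho.
 \label{eq:accuracy}
\end{equation}
If $J=0$, then $\hat B_0=B_0$ and \eqref{eq:accuracy} is immediate.

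\emph{Step 3: Growth before damping.} Put
\[
 \chi:=B_-(D)(\xi-\xi^\circ),\qquad g:=B_0(D)\chi=y+\nu-B(D)\xi^\circ,
\]
and define $X$ and $z$ by \eqref{eq:modal}. We have $\abs{g}\leq\bar g$ for a constant $\bar g$ independent of $\varrho$ and $k$.

The polynomials $B_0/(s-\zeta)^j$ form a basis of the polynomials of degree less than $N$. If $\norm{X}_{[0,t]}\leq1$, then $\chi,\ldots,\chi^{(N)}$ are therefore bounded by $c\lambda^{-N}$ on $[0,t]$. Since $B_-$ is Hurwitz, so is $\eta$. By \eqref{eq:equiv},
\begin{equation}
 \norm{X}_{[0,t]}\leq1\quad\Longrightarrow\quad
 \norm{m}_{[0,t]}\leq c\lambda^{-N}\leq M_k/2
 \label{eq:noalarm}
\end{equation}
for large $k$, because $M_k=\lambda^{-n}$ and $N<n$. It remains to prove $\norm{X}\leq1$ on $[0,t_{k+1})$. This is void if $N=0$, so let $N\geq1$.

Set $\beta:=\psi_-(1-\kappa)/2$. With $V$ from Lemma~\ref{lem:damping}, choose $V_*,L>0$ such that
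\[
 V\leq V_*\quad\Longrightarrow\quad\norm{X}\leq1,\quad\abs{z}\leq2\beta,\quad\abs{\dot z}\leq L.
\]
Choose $\mu>0$ with $\mu^2+2\bar g\mu\leq V_*/2$. These constants are independent of $\varrho$ and of large $k$. Let $[0,t^\sharp)$ be the largest initial part of $[0,t_{k+1})$ on which $V<V_*$, and put
\[
 t_{\rm a}:=t_k+(4J+1)T_k,\qquad t_{\rm b}:=t_{\rm a}+T_k.
\]
On $[0,t_k]$, equations \eqref{eq:equiv} and \eqref{eq:scales} give
\[
 \norm{X}\leq c\lambda(1+\norm{\eta})\leq c\lambda M_{k-1}=o(1).
\]
Since $\lambda(t_{\rm b}-t_k)=(4J+2)\varrho$, Lemma~\ref{lem:damping}(a) and Gronwall's inequality give $\norm{X}\leq c\varrho+o(1)$ up to time $t_{\rm b}$. For small $\varrho$ and large $k$,
\begin{equation}
 V(t)\leq V_*/2\qquad\text{for }t\leq t_{\rm b}.
 \label{eq:entry}
\end{equation}

\emph{Step 4: Accuracy of $\hat z$.} Suppose $t^\sharp>t_{\rm a}$. By time $t_{\rm a}$, the damping stage has run for at least $T_k$. Let $\hat z_0$ be the output of the filters in \eqref{eq:damp} when they are started at time $0$ instead. The difference $\hat z-\hat z_0$ is a free response with all poles at $-1$. By \eqref{eq:noalarm}, on $[t_{\rm a},t^\sharp)$,
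\[
 \abs{\hat z-\hat z_0}\leq c\lambda^{-N}e^{-T_k/2}=c\lambda^{-N}e^{-\varrho/(2\lambda)}=o(1).
\]
Let $z_1:=(\hat B_0(D+\lambda)-\hat B_0(D))\chi$, and introduce the uniformly bounded signals $d_1:=A(D)\xi^\circ-d'$ and $d_2:=B(D)\xi^\circ-\nu$. Substituting \eqref{eq:perturbed} into \eqref{eq:damp}, with all polynomials evaluated at $D$, gives
\[
 B_-\Lambda\,\hat z_0=\hat B_-(\hat EA+\hat FB)\,z_1+B_-\hat L(\hat Ed_1+\hat Fd_2).
\]
The coefficients of $\hat L$ are $O(\lambda)$. The filter rule therefore yields $\hat z_0=Uz_1+o(1)$ for $t\geq t_{\rm a}$, where
\[
 U:=\frac{\hat B_-(\hat EA+\hat FB)}{B_-\Lambda}.
\]
This fraction is proper and has a fixed Hurwitz denominator. Its numerator is smooth in $\hat\theta$ and equals the denominator at $\hat\theta=\theta$. Hence $\norm{U-1}_{\Lone}\leq c\varrho$. Also, $z_1=z+o(1)$ on $[0,t^\sharp)$, by \eqref{eq:accuracy} and Lemma~\ref{lem:damping}(c). For small $\varrho$ and large $k$,
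\begin{equation}
 \abs{\hat z-z}\leq c\varrho+o(1)\leq\mu/4\qquad\text{on }[t_{\rm a},t^\sharp).
 \label{eq:estimate}
\end{equation}

\emph{Step 5: Invariance.} Require in addition that
\[
 \varrho\leq\mu/4,\qquad 2e^{-\mu/(2L\varrho)}+4\varrho\leq(1-\kappa)/4.
\]
For large $k$, we have $T_k\geq\mu/(2L)$, and $\delta\leq2\varrho$ after $t_{\rm a}$. Let $t\in[t_{\rm b},t^\sharp)$, and first suppose $\abs{z(t)}\geq\mu$. On $[t-\mu/(2L),t]$, the signal $z$ keeps its sign and $\abs{z}\geq\mu/2$. By \eqref{eq:damp} and \eqref{eq:estimate}, $a=-\sgn z(t)$ there. Equations \eqref{eq:lag} and \eqref{eq:tube} now give
\[
 \abs{e(t)+\sgn z(t)}\leq(1-\kappa)/4.
\]
Since $g=(e-e^\circ)/\varphi+\nu$, it follows for large $k$ that
\[
 g\sgn z\leq-\tfrac34\psi_-(1-\kappa)+\lambda\leq-\beta.
\]
Thus $z^2+2gz\leq\abs{z}(\abs{z}-2\beta)\leq0$. If instead $\abs{z(t)}<\mu$, then $z^2+2gz\leq V_*/2$. In both cases, Lemma~\ref{lem:damping}(b) gives, for large $k$,
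\[
 \dot V\leq\lambda\bigl(-V+\tfrac34V_*\bigr)\qquad\text{on }[t_{\rm b},t^\sharp).
\]
Together with \eqref{eq:entry}, this shows $V\leq3V_*/4$ on $[0,t^\sharp)$, so $t^\sharp=t_{k+1}$. Then \eqref{eq:noalarm} keeps $\abs{m}$ at or below $M_k/2$ throughout the trial, and $t_{k+1}=\infty$.
\end{proof}

\begin{corollary}[Exact plant class]\label{cor:class}
Under Assumptions~\ref{ass:plant} and \ref{ass:nominal}, the following are equivalent.
\begin{enumerate}
\item[(a)] The supervised DOB achieves recovery for all admissible data.
\item[(b)] Some causal controller, which may depend on the plant, achieves recovery for all admissible data.
\item[(c)] The polynomial $B$ has no root with positive real part, and $T_n(\zeta)=0$ at each root $\zeta$ of $B$ on the imaginary axis.
\end{enumerate}
If only $w=0$ is considered, the equivalence holds with the condition on $T_n$ removed.
\end{corollary}

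\begin{proof}
Clearly (a) implies (b). Assume (b). Proposition~\ref{prop:rhp} excludes roots with positive real part. If $B(\ii\omega)=0$ and $x$ is bounded, then $y=(D-\ii\omega)\chi$ for a bounded $\chi$, so
\begin{equation}
 \lim_{T\to\infty}\frac1T\int_0^Ty(t)e^{-\ii\omega t}\,\dd t=0.
 \label{eq:mean}
\end{equation}
For $w=\alpha\cos\omega t$, recovery thus forces $\abs{\alpha T_n(\ii\omega)}\leq2\psi_+$. As $\alpha$ is arbitrary, (c) follows.

Assume (c). By Theorem~\ref{thm:main}, it suffices to show that every $y_0$ is attainable. For $\lambda>0$, take
\[
 \xi^\circ:=\frac{T_n(s)}{B_-(s)B_0(s+\lambda)}\,w.
\]
The filter is stable with relative degree at least $n$, so $\xi^\circ\in W^{n,\infty}$. List the roots of $B_0$ with multiplicity as $\zeta_1,\ldots,\zeta_N$, and let $H_j:=(s-\zeta_j)/(s+\lambda-\zeta_j)$. Then $\norm{H_j}_{\Lone}\leq2$ and $1-H_j=\lambda H_j/(s-\zeta_j)$. Telescoping gives
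\[
 y_0-B(D)\xi^\circ
 =\lambda\sum_{j=1}^NH_1\cdots H_j\,\frac{T_n}{s-\zeta_j}\,w.
\]
Each $T_n/(s-\zeta_j)$ is stable, so the right side is uniformly $O(\lambda)$. This proves \eqref{eq:attainable} for small $\lambda$. For $w=0$, use $\xi^\circ=0$ and Proposition~\ref{prop:rhp}.
\end{proof}

\begin{remark}[Role of the nominal loop]
Multiplicities do not enter condition (c). If $T_n$ has no imaginary-axis zeros and every bounded reference must be served, (c) reduces to minimum phase. Theorem~\ref{thm:main} still applies to each attainable reference separately. If $P=P_n$, $d=0$, and $x(0)=0$, uniqueness gives $v=m=0$, so the nominal transparency of \cite{kim2026} is retained.
\end{remark}

\begin{remark}[Limits of the construction]
After its last probing stage, the DOB is a fixed finite-dimensional system with bounded gains. Before that, it stores data and solves nonconvex fitting problems, and the thresholds $M_k$ grow very fast. We claim no useful numerical value for $C_*$, and measurement noise is not treated. If $B$ has an imaginary-axis root, Proposition~\ref{prop:rhp} shows that $\mathcal N$ cannot be chosen independently of $R$.
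\end{remark}

\section{Analytical Evaluation}\label{sec:examples}
\emph{A zero crossing the axis.} Consider
\[
 P_\alpha(s)=\frac{s+\alpha}{s^2+\alpha s-1},
\]
with $w=d=0$, $\varphi\equiv1$, $\xi(0)=1$, and $y(0)=0$. Take $P_n=1/(s+1)$ and $C=0$. With the stable-factor denominator $s+1$, the residual of \cite{kim2026} equals $y$, and its DOB is $u=-\sigma(y)$. The closed loop is the gradient system
\[
 \dot\xi=-\alpha\xi+y,\qquad \dot y=\xi-\sigma(y).
\]
Let $0\leq\alpha<1$. The region $\xi>0$, $0\leq y<1$ is invariant. For $\alpha<\beta<1$, the function $\xi+\beta y$ increases in this region near the origin, so the solution does not tend to the origin.

If $\alpha>0$, the solution is precompact and converges to the remaining equilibrium, where $1-y^2=\alpha$. Hence
\[
 \lim_{t\to\infty}\abs{u(t)}=\sqrt{1-\alpha}\,/\alpha.
\]
If $\alpha=0$, there is no such equilibrium, and $\xi$ and $u$ are unbounded. For the supervised DOB, cover $0\leq\alpha\leq1$ by finitely many neighborhoods from Theorem~\ref{thm:main}(ii). This gives some $\alpha_0>0$ and one input bound valid for all $\alpha\in[-\alpha_0,1]$, including the nonminimum-phase plants with $\alpha<0$.

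\emph{A reference at an antiresonance.} Let $\varphi\equiv1/\psi$ be constant. Suppose the only zeros of the plant in the closed right half-plane are $\pm\ii\omega$, with $\omega>0$ and any multiplicity. Let the nominal output approach $\alpha\cos(\omega t+\vartheta)$ with $\alpha\geq0$. For admissible data, the supervised DOB achieves recovery if and only if
\begin{equation}
 \alpha<4\psi/\pi,
 \label{eq:threshold}
\end{equation}
and no input achieves it otherwise.

Indeed, if $y_0$ is attainable, applying \eqref{eq:mean} to $B(D)\xi^\circ$ gives $\alpha/2\leq2\kappa\psi/\pi$ with $\kappa<1$. Conversely, assume \eqref{eq:threshold}. The Fej\'er means of $\sgn\cos(\omega t+\vartheta)$ are bounded by $1$, and their fundamental amplitudes tend to $4/\pi$. Choose one, $f$, with fundamental amplitude $\beta>\alpha/\psi$. The trigonometric polynomial $\alpha\cos(\omega t+\vartheta)-(\alpha/\beta)f$ has no component at $\pm\omega$, so it equals $B(D)\xi^\circ$ for a trigonometric polynomial $\xi^\circ$. Since $\alpha/\beta<\psi$, the output $y_0$ is attainable, and Theorem~\ref{thm:main} applies.

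For sinusoidal $w$ and $d=0$, every internally stable linear time-invariant loop gives $y\to0$, because the plant blocks the frequency $\omega$. Such a loop fails as soon as $\alpha\geq\psi$, even if it is designed for the exact plant. The supervised DOB covers the full range \eqref{eq:threshold} without knowing that the antiresonance exists.

\end{document}
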